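\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}_d}
\newcommand{\cD}{\mathcal{D}}

\title{The Complexity of Noisy Zeroth-Order\\ Non-Convex Optimization on the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many noisy function values are needed to find an approximately stationary point of a smooth, possibly non-convex function on the probability simplex, when every query must be feasible. Up to logarithmic factors, $d/\eps^5+1/\eps^6$ queries are necessary and sufficient for Frank--Wolfe gap $\eps$, in every dimension $d\gtrsim\log^2(1/\eps)$. The upper bound uses Dirichlet perturbations with adaptively chosen parameters and saves a factor of $\min\{d,1/\eps\}$ over finite differences. The lower bound holds for all adaptive randomized algorithms.
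\end{abstract}

\section{Introduction}

When a budget, a load, or a population is split among $d$ options, the cost $f(x)$ of a split $x$ can often be learned only by deploying $x$ and observing a noisy outcome. Such costs need not be convex. The natural goal is then a point of the simplex $\Delta_d$ with a small \emph{Frank--Wolfe gap},
$$\gap(x)=\max_{x'\in\Delta_d}\nabla f(x)^\top(x-x')=\nabla f(x)^\top x-\min_i\partial_i f(x).$$
For example, if $f$ is the potential of a population game, $\gap(x)$ is the average amount that an individual could save by switching to a best response.

\citet{zrnic2022note} introduced a one-point gradient estimator that stays on the simplex by mixing the iterate with Dirichlet noise. Without assuming convexity, they bound $\max_{x^*}\frac1T\sum_t\E\nabla f(x_t)^\top(x_t-x^*)$ by $\mathcal O(T^{-1/4})$, and their analysis of projected gradient descent tolerates additive noise. However, their maximum is taken outside the average, so for non-convex $f$ the bound does not imply that any iterate is nearly stationary. Zeroth-order Frank--Wolfe methods do control the gap, given exact values \cite{dzahini2024direct} or pairs of evaluations that share their randomness \cite{balasubramanian2022zeroth,sahu2019towards}; see also \cite{veprikov2024new} for small additive errors. Under independent noise of constant size, the baseline is $\tilde{\mathcal O}(d/\eps^6)$ queries. Indeed, the Frank--Wolfe method takes $\mathcal O(\eps^{-2})$ steps \cite{lacoste2016convergence}, and each step needs $d$ finite differences, each averaged $\tilde{\mathcal O}(\eps^{-4})$ times. We are not aware of an earlier improvement on this baseline, or of an earlier tight bound for the problem.

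In this note we show that the optimal number of queries is
\begin{equation}
\label{eq:main}
\tilde\Theta\left(\frac{d}{\eps^5}+\frac1{\eps^6}\right).
\end{equation}
Equivalently, the smallest expected gap achievable with $T$ queries is $\tilde\Theta((d/T)^{1/5}+T^{-1/6})$, for $d\le T\le e^{c\sqrt d}$. Thus the baseline is suboptimal by a factor of $\min\{d,1/\eps\}$, and the dimension is essentially free as long as $d\le1/\eps$. It also follows that, under noise, no algorithm attains a $\mathrm{poly}(d)\,T^{-1/4}$ rate for the gap itself. Section~\ref{sec:estimator} develops the estimator, Section~\ref{sec:algorithm} proves the upper bound (Theorem~\ref{thm:upper}), and Section~\ref{sec:lower} proves the lower bound (Theorem~\ref{thm:lower}).

The saving comes from perturbing about $1/\eps$ coordinates at once, each by $h\approx\eps$. This perturbation has length $\sqrt\eps$, so it can change the gradient by much more than $\eps$. We therefore never estimate the gradient at the unperturbed point. Instead we prove that the perturbed point $y$ satisfies
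$$\|\nabla f(y)-\E\nabla f(y)\|_\infty\lesssim h\log d,$$
and we return $y$ itself. The perturbation may carry a constant fraction of the total mass, so its Dirichlet parameters must be optimized along with the iterate.

The lower bound follows the general plan of \citet{carmon2020lower} and \citet{arjevani2023lower}: build a long chain of hidden steps, and make each step statistically expensive. Their chains use a new direction for each step, and we need to fit $\eps^{-2}$ steps into unit $\ell_1$-mass and few coordinates. We do this with a tree that reuses coordinates. Hard instances for the exact gradient oracle in fixed dimension were recently given in \cite{gd2026seven,gd2027fixed}, so low dimension alone is not new. Our construction is self-contained, and it forces a noisy search over $\Omega(d)$ coordinates at every step.

Formally, let $d\ge3$, let $\|\cdot\|$ be the $\ell_2$-norm, and suppose that for all $x,x'\in\Delta_d$,
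\begin{align}
\|\nabla f(x)-\nabla f(x')\|&\le\beta\|x-x'\|,\tag{A1}\label{eq:A1}\\
|f(x)|&\le B.\tag{A2}\label{eq:A2}
\end{align}
An algorithm adaptively queries points $x_t\in\Delta_d$ and observes $f(x_t)+\zeta_t$, where the $\zeta_t$ are independent $\mathcal N(0,\sigma^2)$ variables. Let $T^*(\eps)$ be the smallest number of queries with which some randomized algorithm returns $\hat x\in\Delta_d$ satisfying $\E\,\gap(\hat x)\le\eps$ for every such $f$. We assume $\eps\le B\le\min\{\beta,\sigma\}$ and write
$$N=\frac{\sigma^2B\beta^2}{\eps^5}\left(d+\frac\beta\eps\right),\qquad L=\log\frac{d(\beta+\sigma)}{\eps}.$$
The precise form of \eqref{eq:main} is that $cNL^{-4}\le T^*(\eps)\le CNL^4$ whenever $\eps\le cB/L$ and $d\ge CL^2$. Here and below, $c$ and $C$ are positive absolute constants that may change from line to line. Dividing $f,B,\sigma,\eps$ by $\beta$ changes neither $N$ nor $L$, so \emph{from now on we take $\beta=1$}.

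\section{Adaptive Dirichlet estimator}
\label{sec:estimator}

This section defines the perturbation and shows in Theorem~\ref{thm:concentration} that the gradient concentrates under it. Theorem~\ref{thm:estimator} and Corollary~\ref{cor:estimate} then show how to estimate the mean gradient.

Assumption \eqref{eq:A1} gives the standard inequality
\begin{equation}
\label{eq:taylor}
|f(x')-f(x)-\nabla f(x)^\top(x'-x)|\le\tfrac12\|x'-x\|^2.
\end{equation}
Taking $x'$ to be the vertices $e_i$ and $e_j$ shows that $|\partial_if(x)-\partial_jf(x)|\le2B+2\le4$. In particular, $\gap(x)\le4$.

Fix $h\in(0,1)$. For $p\in\Delta_d$ with positive entries, define
\begin{equation}
\label{eq:perturbation}
a_i=\min\{1,p_i/h\},\qquad A=\sum_ia_i,\qquad y=p-ha+hAu,\quad\text{where }u\sim\Dir(a).
\end{equation}
Then $A\ge1$, $y\in\Delta_d$, and $\E y=p$. We write $\cD_p$ for the law of $y$, and set
$$F(p)=\E f(y),\qquad g(p)=\E\nabla f(y),\qquad r_i(p)=g_i(p)-g(p)^\top p.$$
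We call $r(p)$ the vector of \emph{reduced costs}. It satisfies $r(p)^\top p=0$ and $\|r(p)\|_\infty\le4$.

\begin{theorem}[Concentration of the gradient]
\label{thm:concentration}
For $y\sim\cD_p$,
$$\left(\E\|\nabla f(y)-g(p)\|_\infty^2\right)^{1/2}\le Ch\log d.$$
Consequently, $\E\,\gap(y)\le-\min_ir_i(p)+Ch\log d$.
\end{theorem}

\begin{proof}
Write $u=G/S$, where the $G_i\sim\mathrm{Gamma}(a_i)$ are independent and $S=\sum_iG_i$. Let $y'=p-ha+hG$, so that $y-y'=h(A-S)u$. By Lemma~\ref{lemma:dirichlet}~(a) and $a_i\le1$,
\begin{equation}
\label{eq:gamma}
\E\|y-y'\|^2=h^2A\sum_i\frac{a_i(a_i+1)}{A(A+1)}\le2h^2.
\end{equation}

The ratio of $\PP(G_i>t)$ to the density of $G_i$ at $t>0$ equals $\int_0^\infty(1+s/t)^{a_i-1}e^{-s}\,ds\le1$. Hence the map $t\mapsto-\log\PP(G_i>t)$ has derivative at least $1$. This map sends $G_i$ to a standard exponential variable $X_i$, so $G_i$ is a $1$-Lipschitz function of $X_i$.

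Extend each $\partial_if$ from $\Delta_d$ to a $1$-Lipschitz function $\phi_i$ on $\R^d$. Then $\phi_i(y')$ is an $h$-Lipschitz function of $(X_1,\dots,X_d)$. Lemma~\ref{lemma:standard}~(a) and a union bound give
$$\E\max_i|\phi_i(y')-\E\phi_i(y')|^2\le Ch^2\log^2d.$$
Replacing $y'$ by $y$ changes $\max_i|\phi_i(y')-\E\phi_i(y')|$ by at most $\|y-y'\|+\E\|y-y'\|$. The first claim now follows from \eqref{eq:gamma}. For the second, take expectations in
$$\gap(y)\le g(p)^\top y-\min_ig_i(p)+2\|\nabla f(y)-g(p)\|_\infty.$$
\end{proof}

From a single query at $y\sim\cD_p$, we form
$$\tilde g_i=\frac{A+1}{h}\,(f(y)+\zeta)\left(\frac{u_i}{a_i}-\frac1A\right),\qquad i=1,\dots,d.$$
When all $a_i$ are equal, this is the estimator of \cite{zrnic2022note} with mixing weight $\delta=hA$. As an estimator of $g(p)$, its bias is governed by $h$, even if $\delta=1$.

\begin{theorem}[Bias and variance]
\label{thm:estimator}
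There is a scalar $\nu=\nu(p)$ such that, for all $i$,
$$|\E\tilde g_i-g_i(p)+\nu|\le2h\qquad\text{and}\qquad\E\tilde g_i^2\le\frac{4\sigma^2}{h^2a_i}.$$
\end{theorem}

\begin{proof}
Let $V\sim\mathrm{Beta}(1,A)$ be independent of $u$. By Lemma~\ref{lemma:dirichlet}~(c),
$$\E\tilde g_i=\frac{A+1}{hA}\,\E\left[f(y+hAV(e_i-u))-f(y)\right].$$
We have $\E V=\frac1{A+1}$, $\E V^2=\frac2{(A+1)(A+2)}$, and $\|e_i-u\|^2\le2$. Therefore \eqref{eq:taylor} yields
$$\left|\E\tilde g_i-\E\nabla f(y)^\top(e_i-u)\right|\le\frac{2hA}{A+2}.$$
This is the first claim, with $\nu=\E\nabla f(y)^\top u$. Next, by Lemma~\ref{lemma:dirichlet}~(a),
$$\E\tilde g_i^2\le\frac{(A+1)^2}{h^2a_i^2}(B^2+\sigma^2)\mathrm{Var}(u_i)\le\frac{A+1}{A}\cdot\frac{B^2+\sigma^2}{h^2a_i}.$$
The second claim follows because $A\ge1$ and $B\le\sigma$.
\end{proof}

Coordinates with little mass are estimated less accurately. To quantify this, let
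$$\theta=\frac1{16d},\qquad w(t)=\max\left\{1,\sqrt{\theta/t}\right\}.$$

\begin{corollary}[Estimating reduced costs]
\label{cor:estimate}
Let $12h\le\tau\le\sigma$ and $\gamma\in(0,1)$. Using at most $C\frac{\sigma^2(1+hd)}{h^2\tau^2}\log\frac d\gamma$ queries drawn from $\cD_p$, one can compute $\hat r$ such that, with probability at least $1-\gamma$,
$$|\hat r_i-r_i(p)|\le\tau w(p_i)\quad\text{for all }i.$$
\end{corollary}

\begin{proof}
We have $1/a_i\le(1+16hd)w(p_i)^2$. Apply Lemma~\ref{lemma:standard}~(b) to each coordinate of $\tilde g$, using the same queries for all coordinates. With probability at least $1-\gamma$, this gives $\hat g$ with $|\hat g_i-\E\tilde g_i|\le\tau w(p_i)/6$ for all $i$. By Theorem~\ref{thm:estimator}, $|\hat g_i-g_i(p)+\nu|\le\tau w(p_i)/3$. Set $\hat r_i=\hat g_i-\hat g^\top p$. The shift $\nu$ cancels, and the claim follows from $\sum_ip_iw(p_i)\le1+\sqrt{\theta d}\le2$.
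\end{proof}

\section{Zeroth-order algorithm}
\label{sec:algorithm}

By Theorem~\ref{thm:concentration}, it suffices to find $p$ whose reduced costs are all at least $-\mathcal O(\eps)$. Although $g$ need not be the gradient of $F$, Lemma~\ref{lemma:move} shows that it acts as one for steps longer than $h\log d$. Lemma~\ref{lemma:phase} uses this to show that each phase of the algorithm makes progress, and Theorem~\ref{thm:upper} counts the queries.

\subsection{Moving the center}

\begin{lemma}[Approximate smoothness]
\label{lemma:move}
Let $p,p'\in\Delta_d$ have positive entries, and suppose that $\|p-p'\|_1\le s$ with $s\ge h\log d$. Then
$$F(p')\le F(p)+r(p)^\top p'+Cs^2\qquad\text{and}\qquad\|r(p')-r(p)\|_\infty\le22s.$$
\end{lemma}

\begin{proof}
We first couple $y\sim\cD_p$ and $y'\sim\cD_{p'}$. Let $(a,A)$ and $(a',A')$ be their parameters. Set $b_i=\min\{a_i,a_i'\}$, $A^\circ=\sum_ib_i$, $m=A-A^\circ$, and $m'=A'-A^\circ$. Note that $m+m'=\|a-a'\|_1\le s/h$.

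Draw $u^\circ\sim\Dir(b)$. By Lemma~\ref{lemma:dirichlet}~(b), we may take $u=(1-V)u^\circ+V\tilde u$, where $\tilde u\in\Delta_d$ and $V\sim\mathrm{Beta}(m,A^\circ)$; if $m=0$ we take $V=0$. Then
$$\|Au-A^\circ u^\circ\|_1\le m+2AV,\qquad\E(AV)^2=\frac{A\,m(m+1)}{A+1}\le(m+1)^2.$$
Construct $u'$ in the same way from the same $u^\circ$. By \eqref{eq:perturbation} and the triangle inequality,
\begin{equation}
\label{eq:coupling}
\left(\E\|y-y'\|_1^2\right)^{1/2}\le2s+h(3m+2)+h(3m'+2)\le9s.
\end{equation}

Now \eqref{eq:taylor} gives
$$F(p')-F(p)\le g(p)^\top(p'-p)+\E\left[\|\nabla f(y)-g(p)\|_\infty\|y'-y\|_1\right]+\tfrac12\E\|y'-y\|^2.$$
The first term equals $r(p)^\top p'$. The other two are at most $Cs^2$, by the Cauchy--Schwarz inequality, Theorem~\ref{thm:concentration}, and \eqref{eq:coupling}. Finally, \eqref{eq:A1} and \eqref{eq:coupling} give $\|g(p')-g(p)\|_\infty\le9s$, so
$$\|r(p')-r(p)\|_\infty\le18s+|r(p)^\top(p'-p)|\le22s.$$
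\end{proof}

\subsection{Descent with exploration}

Set $\tau=\eps/20$, $\eta=c\tau$, and $h=\eta/\log d$, for a small enough constant $c\le1/44$. The algorithm starts at $p=\one/d$ and runs in phases. Each phase begins with weights $q=p$ and the set of undecided coordinates $U=\{1,\dots,d\}$. It then repeats the following round.

\begin{enumerate}
\item Compute $\hat r$ by applying Corollary~\ref{cor:estimate} at the point $q/\|q\|_1$.
\item If some $i\in U$ has $q_i\ge\theta$ and $\hat r_i\le-15\tau$, reset $q=p+\eta e_i$ and end the phase. We call this a \emph{vertex step}.
\item Remove from $U$ every $i$ with $q_i\ge\theta$ or $\hat r_i>3\tau w(q_i)$. If $U$ is empty, stop and return a fresh sample $\hat x\sim\cD_p$.
\item If $\|q\|_1+\sum_{i\in U}q_i<1+\eta$, double $q_i$ for all $i\in U$ and start a new round. Otherwise, multiply these $q_i$ by the common factor in $(1,2]$ that makes $\|q\|_1=1+\eta$, and end the phase. We call this an \emph{exploration step}.
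\end{enumerate}
When a phase ends, the next one starts from
$$p'=(1-\eta)q+\eta^2\one/d\in\Delta_d.$$

The rounds are in the spirit of successive elimination \cite{evendar2006action}. An exploration step may increase $F$. We pay for it with the square-root potential used in multi-armed bandits \cite{audibert2009minimax}:
$$\Psi(p)=F(p)-20\tau H(p),\qquad H(p)=2\sum_i\sqrt{\theta p_i}.$$
On $\Delta_d$, the function $H$ is concave and attains its maximum value $1/2$ at $\one/d$.

\begin{lemma}[One phase]
\label{lemma:phase}
A phase has at most $2\log_2(1/\eta)$ rounds. Suppose that all of its estimates satisfy the bound of Corollary~\ref{cor:estimate}. If the algorithm stops during the phase, then $\min_ir_i(p)\ge-18\tau$. Otherwise, $\Psi(p')\le\Psi(p)-\tau\eta/4$.
\end{lemma}

\begin{proof}
Every $p_i$ is at least $\eta^2/d$, and a coordinate leaves $U$ once its weight reaches $\theta$. This bounds the number of rounds.

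Write $r=r(p)$. In every round, $\bar q=q/\|q\|_1$ satisfies $\|\bar q-p\|_1\le2\eta$ and $w(\bar q_i)\le2w(q_i)$. By Lemma~\ref{lemma:move},
\begin{equation}
\label{eq:accuracy}
|\hat r_i-r_i|\le2\tau w(q_i)+44\eta\le3\tau w(q_i).
\end{equation}
A coordinate removed because $\hat r_i>3\tau w(q_i)$ therefore has $r_i>0$. A coordinate removed because $q_i\ge\theta$ did not trigger step 2, so it has $r_i\ge-18\tau$. This proves the claim about stopping.

Now suppose that the phase ends, with final weights $q\ge p$. Since $\|p'-p\|_1\le3\eta$ and $r^\top p=0$, Lemma~\ref{lemma:move} gives
\begin{equation}
\label{eq:Fchange}
F(p')-F(p)\le(1-\eta)\,r^\top(q-p)+C\eta^2.
\end{equation}
The point $p'$ is a mixture of $\bar q$ and $\one/d$, so $H(p')\ge H(\bar q)$. Also, $H(q)=\sqrt{1+\eta}\,H(\bar q)\le H(\bar q)+\eta/4$. Hence
\begin{equation}
\label{eq:Hchange}
H(p')-H(p)\ge H(q)-H(p)-\eta/4.
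\end{equation}

In a vertex step, \eqref{eq:accuracy} gives $r^\top(q-p)=\eta r_i\le-12\tau\eta$, and we have $H(q)\ge H(p)$. Thus
$$\Psi(p')-\Psi(p)\le-6\tau\eta+5\tau\eta+C\eta^2.$$

In an exploration step, consider any $i$ with $q_i>p_i$. Just before its last increase, its weight was some $q_i^-\in[q_i/2,\theta)$, and it had survived step 3. By \eqref{eq:accuracy},
$$r_i\le6\tau\sqrt{\theta/q_i^-}\le9\tau\sqrt{\theta/q_i}.$$
Let $Z=\sum_i(q_i-p_i)\sqrt{\theta/q_i}$. Then $r^\top(q-p)\le9\tau Z$, and concavity gives $H(q)-H(p)\ge Z$. Every increased weight is below $2\theta$, so $Z\ge\eta/2$. Substituting into \eqref{eq:Fchange} and \eqref{eq:Hchange},
$$\Psi(p')-\Psi(p)\le9\tau Z-10\tau Z+C\eta^2\le-\tau\eta/2+C\eta^2.$$
In both cases, the claim follows when $c$ is small enough.
\end{proof}

\begin{theorem}[Upper bound]
\label{thm:upper}
It holds that $T^*(\eps)\le CNL^4$.
\end{theorem}

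\begin{proof}
The values of $\Psi$ lie in an interval of length $2B+10\tau\le3B$. Run the algorithm for at most $\lfloor12B/(\tau\eta)\rfloor+1$ phases, and return an arbitrary point if it has not stopped. The number of rounds is at most $M=CBL/\eps^2$. Take $\gamma=\tau/(4M)$, so that $\log(d/\gamma)\le CL$.

With probability at least $1-\tau/4$, all estimates are accurate. In that case Lemma~\ref{lemma:phase} shows that the algorithm stops, at a point $p$ with $\min_ir_i(p)\ge-18\tau$. By Theorem~\ref{thm:concentration}, the fresh sample then has expected gap at most $18\tau+C\eta\le19\tau$. The gap never exceeds $4$, so overall $\E\,\gap(\hat x)\le20\tau=\eps$. The number of queries is at most
$$CM\,\frac{\sigma^2(1+hd)L}{h^2\tau^2}\le C\sigma^2B\left(\frac{dL^3}{\eps^5}+\frac{L^4}{\eps^6}\right).$$
\end{proof}

The proof uses only that the noise is independent, centered, and of variance at most $\sigma^2$. The algorithm needs no projections.

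\section{Lower bound}
\label{sec:lower}

We construct a random function that hides about $B/\eps^2$ indices. Lemma~\ref{lemma:instance} shows that it has no nearly stationary point before the end of the chain, and Lemma~\ref{lemma:hiding} shows that the indices become visible one at a time. A feasible query can put mass $\eps$ on at most $1/\eps$ coordinates, and the correct coordinate changes the value by about $\eps^2$. Each index therefore costs about $\sigma^2(1+\eps d)/\eps^4$ queries, as we prove in Theorem~\ref{thm:lower}.

\subsection{Hard instance}

Fix $C^\infty$ functions with the following properties:
\begin{itemize}
\item $\chi$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$;
\item $\varphi:[0,\infty)\to[0,5]$ is nonincreasing, equals $5$ near $0$, and vanishes on $[4,\infty)$, with $\varphi(1/4)=4$, $\varphi(1/2)=1$, and $\varphi'<0$ on $[1/4,3]$;
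\item $\psi$ is concave and nondecreasing, with $\psi(t)=t$ for $t\le1/2$ and $\psi(t)=1$ for $t\ge2$;
\item $\pi$ is convex and vanishes on $[0,1]$, with $\pi'=1$ on $[2,\infty)$.
\end{itemize}

Take a complete binary tree of height $J$, with leaves at height $0$. The left and right children of a node $v$ are denoted $v0$ and $v1$. Let $\rho_j=2^{j/2}$, and write $\rho_v=\rho_j$ if $v$ has height $j$.

Our function has arguments $t\in[0,\infty)^m$ and $z=(z_{j,b})$, with one \emph{block} $z_{j,b}\in\R^k$ for each $j\in\{0,\dots,J\}$ and $b\in\{0,1\}$. A node $v$ of height $j$ uses the block $z_v=z_{j,1}$ if it is a right child, and $z_v=z_{j,0}$ otherwise. Thus many nodes share a block.

Independently, give every node a uniformly random unit vector $\kappa_v\in\R^k$, and every leaf a uniformly random index $i_v\in\{1,\dots,m\}$. Define the \emph{flag} of a node and the \emph{gate} of a leaf by
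$$\xi_v=\varphi(\|z_v/\rho_v-\kappa_v\|)\in[0,5],\qquad\omega_v=\psi(t_{i_v})\in[0,1].$$
Let $M_0=6$ and $M_j=2(M_{j-1}+5\rho_{j-1})+5\rho_j$, so that $M_j\le C2^j$. For a node $v$ of height $j$, define recursively
\begin{align}
Q_v&=\begin{cases}\omega_v(1+\xi_v)&\text{if $v$ is a leaf},\\ R_{v0}+\chi(\xi_{v0}-3)\left[R_{v1}+\rho_v\,\chi(\xi_{v1}-3)\,\xi_v\right]&\text{otherwise},\end{cases}\label{eq:Q}\\
R_v&=(1-\chi(\xi_v-2))\,Q_v+\chi(\xi_v-2)\,M_j+\rho_v\,\xi_v\,\chi(\xi_v-1).\label{eq:R}
\end{align}
One can think of $R_v$ as the reward collected in the subtree of $v$. Raising the flag of $v$ first secures this reward, which frees the blocks below $v$, and then unlocks the next node. Finally, let $R=R_{\mathrm{root}}$ and
$$W(z,t)=\Pi(z)-R(z,t),\qquad\Pi(z)=\sum_{j,b}\rho_j\,\pi(\|z_{j,b}\|/\rho_j).$$

\begin{lemma}[Smoothness and large gradients]
\label{lemma:W}
There is an absolute constant $C_0\ge1$ such that $\|\nabla^2W\|_{\mathrm{op}}\le C_0$. Moreover, $0\le R\le C2^J$, and $\nabla_tW$ is nonpositive with at most one nonzero entry. Wherever $\xi_{\mathrm{root}}<4$, it holds that $\|\nabla W\|_\infty\ge c/\sqrt k$.
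\end{lemma}

\begin{proof}
We first regard the flags and gates as independent variables. By induction, $0\le Q_v\le M_j$ and $0\le R_v\le M_j+5\rho_j$. It follows that the right-hand sides of \eqref{eq:Q} and \eqref{eq:R} are nondecreasing in each of their arguments. Hence all first derivatives of $Q_v$ and $R_v$ are nonnegative.

\emph{Few variables matter.} Declare the root \emph{active}, and call an active node $v$ \emph{open} if $\xi_v<3$. If an internal node $v$ is open, declare $v0$ active, and also declare $v1$ active if $\xi_{v0}>3$. At most one child of an open node is open. Hence every block has at most one active node, and at most one leaf is open.

Consider the flag of an inactive node, or the gate of a leaf that is not open. It enters $R$ only through a term multiplied by some $1-\chi(\xi_v-2)$ with $\xi_v\ge3$, or by some $\chi(\xi_{v0}-3)$ with $\xi_{v0}\le3$. Such a factor vanishes together with its derivatives. Therefore all first and second derivatives of $R$ that involve this variable vanish. In particular, the claim about $\nabla_tW$ holds.

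\emph{Smoothness.} Let $X$ be the flag or gate of a node $v$, and let $Y$ be the flag or gate of a node at least as high as $v$. We claim that
\begin{equation}
\label{eq:partials}
|\partial_XR|+|\partial_X\partial_YR|\le C\rho_v^2.
\end{equation}
For the root this is immediate from \eqref{eq:Q} and \eqref{eq:R}. Otherwise, let $v'$ be the parent of $v$. Then $R$ equals $\Lambda Q_{v'}$ plus terms that do not involve $X$. Here $\Lambda$ is a product of factors $1-\chi(\xi-2)$ and $\chi(\xi-3)$, evaluated at flags of distinct nodes higher than $v$. So $0\le\Lambda\le1$ and $|\partial_Y\Lambda|\le C$. Among the variables at least as high as $v$, the function $Q_{v'}$ involves only those of $v'$ and its two children. In these variables it is a sum of boundedly many products of fixed smooth functions, with coefficients of size at most $C\rho_v^2$. This proves \eqref{eq:partials}.

As functions of $(z,t)$, the variables of $v$ have gradients of norm at most $C/\rho_v$ and Hessians of norm at most $C/\rho_v^2$. Treat $t$ as one more block of height $0$. At most one variable matters in each block. By the chain rule and \eqref{eq:partials}, the submatrix of $\nabla^2R$ between blocks of heights $j\le j'$ has norm at most $C\rho_j/\rho_{j'}=C2^{-(j'-j)/2}$. There are at most three blocks of each height, so these bounds have bounded row sums, and $\|\nabla^2R\|_{\mathrm{op}}\le C$. The Hessian of $\Pi$ is block diagonal and also bounded.

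\emph{Large gradients.} We show by induction on the height that if $\xi_v<4$, then the subtree of $v$ contains one of the following:
\begin{itemize}
\item[(i)] a leaf $v'$ with $\psi'(t_{i_{v'}})=1$ and $\partial R_v/\partial\omega_{v'}\ge1$;
\item[(ii)] a node $v'$ with $\xi_{v'}<4$ and $\partial R_v/\partial\xi_{v'}\ge\rho_{v'}/2$.
\end{itemize}
If $\xi_v\ge2$, the last term of \eqref{eq:R} gives (ii) with $v'=v$. If $\xi_v<2$, each first derivative of $R_v$ is at least the corresponding derivative of $Q_v$. For a leaf, (i) then holds if $t_{i_v}\le1/2$, and (ii) holds otherwise. For an internal node, apply the induction hypothesis to $v0$ if $\xi_{v0}<4$, and to $v1$ if $\xi_{v1}<4\le\xi_{v0}$. In the remaining case, $\partial Q_v/\partial\xi_v=\rho_v$. This completes the induction.

Apply this to the root. In case (i), $\|\nabla_tW\|_\infty\ge1$. In case (ii), $v'$ is the unique active node of its block. Let $\bar z=z_{v'}/\rho_{v'}$, so that $\|\bar z-\kappa_{v'}\|>1/4$, and let $e$ be the unit vector along $\bar z-\kappa_{v'}$ in this block. The derivative of $-R$ in direction $e$ is nonnegative. So is that of $\Pi$, because $\bar z^\top(\bar z-\kappa_{v'})\ge0$ whenever $\|\bar z\|\ge1$. If $\|\bar z-\kappa_{v'}\|\le3$, the first of these derivatives is at least $\frac12\min_{[1/4,3]}|\varphi'|$. Otherwise $\|\bar z\|>2$, and the second is at least $\frac{\|\bar z\|-1}{\|\bar z\|+1}\ge\frac13$. Hence this block of $\nabla W$ has norm at least $c$, and one of its $k$ entries has magnitude at least $c/\sqrt k$.
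\end{proof}

We now place $W$ on the simplex. Write $x=(x^+,x^-,x^\circ)$, where $x^+$ and $x^-$ have $2(J+1)k$ coordinates each and $x^\circ$ has the remaining $m$. For a scale $\ell>0$, let
$$f(x)=\frac{\ell^2}{2C_0}\,W(z,t),\qquad\text{where }z=\frac{x^+-x^-}{\ell}\text{ and }t=\frac{x^\circ}{\ell}.$$

\begin{lemma}[No early stationary points]
\label{lemma:instance}
There are absolute constants $c_0,c_1\in(0,1/100)$ such that the following holds. If $\ell\le B$ and $2^Jk\ell^2\le c_1B$, then $f$ satisfies \eqref{eq:A1} and \eqref{eq:A2}, and $\gap(x)\ge c_0\ell/\sqrt k$ at every $x\in\Delta_d$ with $\xi_{\mathrm{root}}<4$.
\end{lemma}

\begin{proof}
The map $x\mapsto(x^+-x^-,x^\circ)$ has operator norm $\sqrt2$, which gives \eqref{eq:A1}. Assumption \eqref{eq:A2} follows from $0\le\ell^2\Pi\le\ell^2\|z\|_1\le\ell$ and $0\le\ell^2R\le Cc_1B$.

Let $\mu=\|\nabla W(z,t)\|_\infty$. Each entry of $\nabla_zW$ appears in $\nabla f$ with both signs, and $\nabla_tW\le0$. Hence $\min_i\partial_if(x)=-\ell\mu/(2C_0)$.

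It remains to bound $\nabla f(x)^\top x=\frac{\ell^2}{2C_0}\nabla W^\top(z,t)$ from below. If $\|z_{j,b}\|>5\rho_j$, all flags of that block vanish in a neighborhood, so the block contributes only through $\Pi$, and its contribution is nonnegative. Any other block of $z$ contributes at least $-\mu\|z_{j,b}\|_1\ge-5\mu\rho_j\sqrt k$. The vector $t$ contributes at least $-2\mu$, since $\psi'$ vanishes on $[2,\infty)$. Summing,
$$\nabla W^\top(z,t)\ge-40\mu\rho_J\sqrt k\ge-\frac{\mu}{2\ell}$$
for small enough $c_1$. Thus $\gap(x)\ge\ell\mu/(4C_0)$, and Lemma~\ref{lemma:W} completes the proof.
\end{proof}

\subsection{Cost of reaching the root}

List the nodes in post-order: left subtree, right subtree, then the node itself. Let $v_1,\dots,v_K$ be the leaves in this order, where $K=2^J$. \emph{Stage} $s$ consists of $v_s$ and the internal nodes listed after it and before the next leaf. In particular, the root is in stage $K$. Let $\Theta_s$ consist of $i_{v_s}$ and the vectors $\kappa_v$ of stage $s$. Let $f_s$ be obtained from $f$ by replacing all flags and gates of stages $s,\dots,K$ by zero. Then $f_s$ depends only on $\Theta_1,\dots,\Theta_{s-1}$, and $f_{K+1}=f$.

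We say that $x$ \emph{reaches} a stage if $\xi_v>1$ at $x$ for some node $v$ of that stage. The inequality $\xi_v>1$ requires $\|z_v/\rho_v-\kappa_v\|<1/2$, and hence $\kappa_v^\top z_v>\frac{\sqrt3}2\|z_v\|$. By Lemma~\ref{lemma:standard}~(c), for any $x$ independent of $\kappa_v$,
\begin{equation}
\label{eq:guess}
\PP(\xi_v>1\text{ at }x)\le e^{-3k/8}.
\end{equation}

\begin{lemma}[One stage at a time]
\label{lemma:hiding}
Let $1\le s\le K$ and $x\in\Delta_d$.
\begin{itemize}
\item[(a)] If $x$ reaches none of the stages $s,\dots,K$, then $f(x)=f_{s+1}(x)$.
\item[(b)] If $x$ does not reach stage $s$, then $|f_{s+1}(x)-f_s(x)|\le\ell^2\min\{1,x^\circ_{i_{v_s}}/\ell\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider any values of the flags and gates such that $\xi_v\le1$ for $v_s$ and all later nodes. For these nodes, $\chi(\xi_v-1)=\chi(\xi_v-2)=\chi(\xi_v-3)=0$.

Let $v$ come after $v_s$, and let $v^-$ be its immediate predecessor, so that $\chi(\xi_{v^-}-3)=0$. If $v$ is internal, then $v^-=v1$, and the one remaining occurrence of $\xi_v$ in \eqref{eq:Q} is multiplied by this zero factor. If $v$ is a leaf, then $v^-=v'0$, where $v'$ is the lowest ancestor that has $v$ in its right subtree. So $Q_v$ is multiplied by this zero factor within $Q_{v'}$.

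Hence, on this range of values, $R$ does not depend on the variables of nodes after $v_s$. This proves (a). The variables of $v_s$ enter $R$ only through $Q_{v_s}\in[0,2\omega_{v_s}]$, with a coefficient in $[0,1]$. Since $\psi(t)\le\min\{1,t\}$, this proves (b).
\end{proof}

\begin{theorem}[Lower bound]
\label{thm:lower}
If $\eps\le cB/L$ and $d\ge CL^2$, then $T^*(\eps)\ge cNL^{-4}$.
\end{theorem}

\begin{proof}
Set $k=\lceil30L\rceil$ and $\ell=2\eps\sqrt k/c_0$, and let $J$ be the largest integer with $2^Jk\ell^2\le c_1B$. The assumption on $\eps$ gives $\eps\le\ell\le\min\{B,1/10\}$ and $4\le K\le\eps^{-2}$. The assumption on $d$ then gives $m\ge d/2$. By Lemma~\ref{lemma:instance}, $f$ is admissible, and every point that does not reach stage $K$ has gap at least $2\eps$. Let
$$n=\left\lfloor\frac{\sigma^2\max\{1,m\ell\}}{100\,\ell^4}\right\rfloor.$$
We have $n\ge1$ because $\sigma\ge B\ge\ell$. Also $nK^2\le\sigma^2d\eps^{-8}\le e^{8L}$, so
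\begin{equation}
\label{eq:union}
nK^2e^{-3k/8}\le1/20.
\end{equation}
Fix an algorithm that makes $T<nK/4$ queries. Regard its output $\hat x$ as query number $T+1$, and let it repeat this query forever.

\emph{A simulated oracle.} We run the algorithm for $K/2$ epochs, indexed by $s=1,3,\dots,K-1$. In epoch $s$, a query $x$ that does not reach stage $s$ is answered by $f_{s+1}(x)$ plus noise. A query that reaches stage $s$ is answered by $f_{s+2}(x)$ plus noise, and it ends the epoch. The epoch also ends after $n$ queries.

The queries of epoch $s$ are determined by $\Theta_1,\dots,\Theta_s$, the noise, and the random seed of the algorithm. They are therefore independent of $\Theta_{s+1},\dots,\Theta_K$. Let $\mathcal E$ be the event that no query of any epoch $s$ reaches a stage after $s$. There are at most $nK/2$ queries and fewer than $2K$ nodes, so \eqref{eq:guess} and \eqref{eq:union} give $\PP(\mathcal E)\ge19/20$. On $\mathcal E$, no query reaches stage $K$. Moreover, by Lemma~\ref{lemma:hiding}~(a), on $\mathcal E$ the simulated run coincides with the run on $f$ that uses the same noise and seed.

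\emph{Most epochs are long.} Fix an epoch $s$. Condition on the seed, on $\Theta_1,\dots,\Theta_{s-1}$, and on the history before this epoch. All of these are independent of $\Theta_s$. Define $\bar f(x)=f_{s+1}(x)$ if $x$ does not reach stage $s$, and $\bar f(x)=f_s(x)$ otherwise. Let $\PP_1$ be the joint law of $\Theta_s$ and the next $n$ queries and answers when the oracle uses $\bar f$. Let $\PP_0$ be this law when the oracle uses $f_s$. Let $\mathcal R$ be the event that one of these $n$ queries reaches stage $s$. The simulated oracle agrees with $\bar f$ before the first such query, so the epoch has fewer than $n$ queries with probability at most $\PP_1(\mathcal R)$.

Under $\PP_0$, the queries are independent of $\Theta_s$. Hence $\PP_0(\mathcal R)\le1/20$, by \eqref{eq:guess} and \eqref{eq:union}. Next, every feasible $x$ satisfies
$$\frac1m\sum_{i=1}^m\min\{1,x_i^\circ/\ell\}^2\le\min\left\{1,\frac1{m\ell}\right\}.$$
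Denote the $n$ queries by $x^{(1)},\dots,x^{(n)}$. The chain rule for relative entropy and Lemma~\ref{lemma:hiding}~(b) give
$$\KL(\PP_0\|\PP_1)=\sum_{j=1}^n\frac{\E_0\left(\bar f(x^{(j)})-f_s(x^{(j)})\right)^2}{2\sigma^2}\le\frac{n\ell^4}{2\sigma^2\max\{1,m\ell\}}\le\frac1{200}.$$
By Pinsker's inequality, $\PP_1(\mathcal R)\le1/20+1/20=1/10$.

\emph{Conclusion.} By Markov's inequality, with probability at least $4/5$, at least half of the epochs have $n$ queries. The simulation then contains at least $nK/4\ge T+1$ queries, so it includes $\hat x$. Intersecting with $\mathcal E$, we get $\gap(\hat x)\ge2\eps$ with probability at least $3/4$. Hence $\E\,\gap(\hat x)>\eps$ for some realization of $f$. Therefore
$$T^*(\eps)\ge\frac{nK}{4}\ge c\,\frac{\sigma^2(1+d\ell)}{\ell^4}\cdot\frac{B}{k\ell^2}\ge c\,\frac{\sigma^2B(1+d\eps)}{\eps^6L^4}.$$
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together establish \eqref{eq:main}. They leave open the exact logarithmic factors, dimensions below $CL^2$, and the low-noise regime $\sigma\ll B$.

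\section{Auxiliary lemmas}

\begin{lemma}
\label{lemma:dirichlet}
Let $a\in(0,\infty)^d$ and $A=\sum_ia_i$. Let $G_i\sim\mathrm{Gamma}(a_i)$ be independent, $S=\sum_iG_i$, and $u=G/S\sim\Dir(a)$. Then:
\begin{itemize}
\item[(a)] $u$ is independent of $S$, and $\E S=\mathrm{Var}(S)=A$. Also, $\E u_i=\frac{a_i}A$, $\E u_i^2=\frac{a_i(a_i+1)}{A(A+1)}$, and $\mathrm{Var}(u_i)\le\frac{a_i}{A(A+1)}$.
\item[(b)] Suppose that $0<b_i\le a_i$ and $A^\circ=\sum_ib_i<A$. Then $u$ has the law of $(1-V)u^\circ+V\tilde u$, where $u^\circ\sim\Dir(b)$, $\tilde u\sim\Dir(a-b)$, and $V\sim\mathrm{Beta}(A-A^\circ,A^\circ)$ are independent. Coordinates with parameter zero are identically zero.
\item[(c)] For bounded measurable $\phi$, it holds that $\E[\frac{Au_i}{a_i}\phi(u)]=\E\phi((1-V)u+Ve_i)$, where $V\sim\mathrm{Beta}(1,A)$ is independent of $u$.
\end{itemize}
\end{lemma}

\begin{proof}
\textit{(a)} In the variables $(u,S)$, the density of $G$ is proportional to $S^{A-1}e^{-S}\prod_iu_i^{a_i-1}$. This gives independence and $S\sim\mathrm{Gamma}(A)$. The moments follow from $\E G_i^j=\E u_i^j\,\E S^j$.

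\textit{(b)} Write $G=G^\circ+\tilde G$, with independent gamma vectors of parameters $b$ and $a-b$. Apply (a) to each, and take $V=\|\tilde G\|_1/S$.

\textit{(c)} Multiplying the density of $\Dir(a)$ by $Au_i/a_i$ gives the density of $\Dir(a+e_i)$. Now apply (b) with $(a+e_i,a)$ in place of $(a,b)$.
\end{proof}

\begin{lemma}
\label{lemma:standard}
The following hold.
\begin{itemize}
\item[(a)] If $X$ has independent standard exponential entries and $\phi$ is $1$-Lipschitz in the $\ell_2$-norm, then $\PP(|\phi(X)-\E\phi(X)|>t)\le Ce^{-t/C}$ for all $t\ge0$.
\item[(b)] Let $Y$ have variance at most $s^2$, and let $t>0$ and $\gamma\in(0,1/2)$. From $C(1+s^2/t^2)\log(1/\gamma)$ independent copies of $Y$, one can estimate $\E Y$ within $t$ with probability at least $1-\gamma$.
\item[(c)] If $\kappa$ is uniform on the unit sphere of $\R^k$ and $e$ is a unit vector, then $\PP(\kappa^\top e\ge t)\le\exp(-kt^2/2)$ for $t\in[0,1)$.
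\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the exponential concentration implied by the dimension-free Poincar\'e inequality for products of exponential measures \cite{bobkov1997poincare}; the one-sided case follows from the two-sided case by taking absolute values. Part (b) is the median-of-means estimator \cite{nemirovski1983problem}. By Chebyshev's inequality, the mean of $1+\lceil4s^2/t^2\rceil$ copies is accurate with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\log(1/\gamma)\rceil$ such means is accurate with probability at least $1-\gamma$. Part (c) is the spherical cap bound \cite[Lemma 2.2]{ball1997elementary}.
\end{proof}

\end{document}
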